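# The Price of Parameter-Free Nonconvex Optimization without Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parameter-free methods based on higher-order regularization follow a schedule fixed in advance and never evaluate the objective function. We determine what these two restrictions cost. The complexity of a smoothness class can be represented as the area of a rectangle. We prove that a deterministic method that sees only derivatives, and does not know which of several classes contains the objective, must pay the area of the *union* of the rectangles. A nondecreasing schedule of step lengths attains this area, so adaptive rules have no worst-case advantage over fixed schedules. In particular, for an unknown Lipschitz constant $L$, a factor $\psi(\lceil\log_2 L\rceil)$ over the tuned complexity is achievable exactly when $\sum_j 1/\psi(j)<\infty$. A variant corresponding to regularization exponent zero attains the optimal rate for all Hölder exponents at once, which no power regularizer with a fixed schedule does. For randomized methods of order $q$, the price becomes additive, and its optimal size is $\Theta(|\log L|^{q+1})$.

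**Keywords:** Nonconvex optimization, parameter-free algorithms, objective-function-free methods, oracle complexity, lower bounds

**MSC2020:** 90C26, 90C30, 90C60, 65K05

## 1 Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^d} f(x)$$
for a smooth, possibly nonconvex function $f$. The goal is to find an $\epsilon$-stationary point, meaning a point with $\|\nabla f(x)\|\le\epsilon$, using few oracle calls. If the $q$th derivative of $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$, the optimal dimension-free complexity of $q$th-order methods is of order $\Delta L^{1/q}\epsilon^{-(q+1)/q}$ [2].

*Parameter-free algorithms* aim at this bound without knowing $L$ or $\Delta$. Methods that test the decrease of $f$ can attain it up to additive logarithmic terms [6, 9]. Marumo and Takeda [12] recently showed how to do without such tests. They add to the local model a term $\frac{\lambda_k}{p}\|s\|^p$, where $p$ exceeds the order of the model error and $(\lambda_k)$ is fixed in advance. The resulting gradient and Newton methods never evaluate $f$, and their dependence on $\epsilon$ is optimal. Their dependence on $L$ and $\Delta$ is optimal only after tuning. For example, $K$ gradient steps with $\lambda_k=c_\lambda K^{(p-2)/2}$ give a gradient norm of order
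$$\frac{1}{\sqrt K}\Big(c_\lambda^{\frac1p}\Delta^{\frac{p-1}{p}}+c_\lambda^{-\frac1{p-2}}L^{\frac{p-1}{p-2}}\Big),\tag{1}$$
whereas the tuned rate is $\sqrt{\Delta L/K}$. The schedule also depends on the order of the model error.

This design makes two separate choices: it discards function values, and it discards feedback in the choice of $\lambda_k$. We ask how much each choice costs, and which guarantees can hold simultaneously once both are made.

**Contributions.** We answer these questions for every derivative order $q\ge1$. For deterministic methods without function values, the results hold in every dimension.

- Feedback has no worst-case value. For each target accuracy and budget, every such method is matched, on all smoothness classes simultaneously and up to a constant factor in the accuracy, by a nondecreasing schedule of step lengths (Theorem 1).
- The complexity of a family of classes is the area of a union of rectangles (Theorem 2). This gives a necessary and sufficient condition on the price of not knowing $L$ and $\Delta$ (Theorem 3). The price can be reduced from polynomial to nearly logarithmic, but it is always multiplicative.
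- A power regularizer with a fixed schedule is rate-optimal for at most countably many Hölder exponents (Proposition 1). A method corresponding to $p=0$ is rate-optimal for every modulus of continuity, with no acceptance tests or restarts (Theorem 4).

We also find the exact effect of randomization (Theorems 5 and 6). Suppose that $2^{-J}\le L\le2^J$ and that the tuned complexity is $n$. In high dimension, the complexities are as follows.

| Function values | Method | Complexity |
|---|---|---|
| not available | deterministic | $\Theta(Jn)$ |
| not available | randomized | $\Theta(n+Jn^{q/(q+1)})$ |
| available | deterministic | $O(n+J)$, by classical backtracking |

Our lower bounds start from the one-dimensional constructions of Chewi, Bubeck and Salim [5], who treat a single class with known constants.

**Organization.** Section 2 fixes the setting. Section 3 characterizes deterministic methods, Section 4 removes the dependence on the smoothness exponent, and Section 5 treats randomized methods. Sections 3–5 each end with a discussion of related work. Section 6 lists open questions.

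**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a multilinear form. The first coordinate of $x$ is $x^{(1)}$, and the initial point is $x_0=0$. The integers $q,d\ge1$ are fixed. Constants $c,C>0$ may change from line to line, and they never depend on $d$.

## 2 Framework

### 2.1 Function classes and algorithms

A *modulus* is a continuous, concave, unbounded function $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Every modulus is strictly increasing. For $\Delta>0$, let $\mathcal F(\omega,\Delta)$ be the set of $C^q$ functions with
$$\|\nabla^qf(x)-\nabla^qf(y)\|\le\omega(\|x-y\|)\quad\text{for all }x,y,\qquad f(x_0)-\inf f\le\Delta .$$
Let $m_x(s)=\sum_{i=1}^q\frac1{i!}\nabla^if(x)[s]^i$ be the Taylor model, and put $E_\omega(r)=r^{q-1}\omega(r)$. Taylor's formula gives
$$\|\nabla f(x+s)-\nabla m_x(s)\|\le E_\omega(\|s\|),\qquad |f(x+s)-f(x)-m_x(s)|\le\|s\|E_\omega(\|s\|).\tag{2}$$
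For $\eta>0$, define
$$\rho_\omega(\eta)=E_\omega^{-1}(\eta),\qquad N_\eta(\omega,\Delta)=\frac{\Delta}{\eta\,\rho_\omega(\eta)} .$$
Thus the model gradient has error at most $\eta$ within distance $\rho_\omega(\eta)$. The quantity $N_\eta$ is decreasing in $\eta$ and will be the tuned complexity.

The Hölder class has $\omega(t)=Lt^\nu$ with $\nu\in(0,1]$, and we index it by $(L,\Delta)$. In this case we write
$$\alpha=q-1+\nu,\qquad\theta=\frac{\alpha}{\alpha+1},\qquad\text{so that}\quad\rho_\omega(\eta)=\Big(\frac\eta L\Big)^{1/\alpha},\quad N_\eta=\Delta L^{1/\alpha}\eta^{-1/\theta}.$$

A *derivative-only algorithm* generates query points $x_0,x_1,\dots$. Each point is determined by $\nabla f,\dots,\nabla^qf$ at the earlier points and, for a randomized algorithm, by a random seed. Trial points count as queries. The algorithm may depend on the target accuracy and on the budget. A deterministic algorithm *solves $(\omega,\Delta)$ to accuracy $\epsilon$ in $K$ steps* if
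$$\min_{0\le k\le K}\|\nabla f(x_k)\|\le\epsilon\quad\text{for every }f\in\mathcal F(\omega,\Delta).$$

### 2.2 Preliminaries: A basic step and a bump

For $\tau,r>0$, a *$(\tau,r)$-step* at $x$ is a vector $s$ with $\|s\|\le r$ and $m_x(s)\le-\tau\|s\|$ that satisfies one of the following conditions:

- $\|s\|=r$, in which case the step is *full*;
- $\|s\|<r$ and $\|\nabla m_x(s)\|\le\tau$, in which case the step is *short*.

Any minimizer of $m_x(s)+\tau\|s\|$ over $\|s\|\le r$ is such a step. So is any first-order critical point of this subproblem with nonpositive value. Computing a step needs no further oracle call. For $q=1$ and $\|\nabla f(x)\|>\tau$, one can take the normalized gradient step of length $r$.

**Lemma 1.** *Let $f\in\mathcal F(\omega,\Delta)$ and $E_\omega(r)\le\tau/2$. Every $(\tau,r)$-step satisfies $f(x+s)\le f(x)-\frac\tau2\|s\|$. A short step also satisfies $\|\nabla f(x+s)\|\le\frac32\tau$.*

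*Proof.* Both claims follow from (2) and the definition of the step. ∎

For the lower bounds, fix a $C^\infty$ function $\beta\ge0$ with compact support in $(0,1)$ and $\int\beta=1$. Put
$$b=\|\beta^{(q)}\|_\infty,\qquad\kappa=4b .$$
Integration from $0$ shows that $\|\beta^{(i)}\|_\infty$ is nondecreasing in $i$. Also $\beta(t)\le\|\beta'\|_\infty\min\{t,1-t\}$ on $[0,1]$, so $\|\beta'\|_\infty\ge4$. Hence $\kappa\ge16$.

## 3 Deterministic methods

This section compares arbitrary deterministic derivative-only algorithms with fixed schedules.

### 3.1 Algorithm

> **Algorithm 1** (increasing radii).
> Input: $\eta>0$ and radii $0<r_0\le\dots\le r_{K-1}$.
> For $k=0,\dots,K-1$, compute a $(2\eta,r_k)$-step $s_k$ at $x_k$ and set $x_{k+1}=x_k+s_k$.

For a finite list $(r_k)$ of positive numbers, define
$$S(\rho)=\sum_{k:\,r_k\le\rho}r_k .$$

**Lemma 2.** *Algorithm 1 solves $(\omega,\Delta)$ to accuracy $3\eta$ whenever*
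$$\eta\,S(\rho_\omega(\eta))>\Delta.\tag{3}$$

*Proof.* The steps with $r_k\le\rho_\omega(\eta)$ form an initial segment of the run, and Lemma 1 applies to each of them. If all of them were full, $f$ would decrease by at least $\eta S(\rho_\omega(\eta))>\Delta$. Hence one of them is short, and its endpoint is $3\eta$-stationary. ∎

The radii that are too large are used only after the useful ones, so no restart is needed.

### 3.2 Lower bound

We now show that condition (3) is also necessary, for every algorithm. Run a deterministic derivative-only algorithm for $K$ steps on the linear function $x\mapsto-2\epsilon x^{(1)}$. Let $0=t_0<t_1<\dots<t_{K'}$ be the distinct nonnegative first coordinates of its queries, so that $K'\le K$. We call the numbers $t_{i+1}-t_i$ the *gaps* of the algorithm. List them as $r_0\le\dots\le r_{K'-1}$, and define $S$ from this list.

**Lemma 3.** *Let $\eta=\kappa\epsilon$ and $N_\eta(\omega,\Delta)\ge1$. If the algorithm solves $(\omega,\Delta)$ to accuracy $\epsilon$ in $K$ steps, then its gaps satisfy (3).*

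*Proof.* Write $\rho=\rho_\omega(\eta)$, and suppose that $\eta S(\rho)\le\Delta$. We construct a function in the class on which the algorithm fails.

Divide each interval $[t_i,t_{i+1}]$ longer than $\rho$ into equal cells of width in $[\rho,2\rho)$. Divide $[t_{K'},\infty)$ into cells of width $\rho$. On a cell $[a,a+w]$, set $g(t)=\beta((t-a)/w)$, and set $g=0$ outside the cells. Define
$$h(t)=2\epsilon\int_0^t(g(u)-1)\,du,\qquad f(x)=h(x^{(1)}).$$

We first bound $h$ from below. It is positive on $(-\infty,0)$. Its net change across a cell is zero, and inside a cell it falls by at most $4\epsilon\rho$. The remaining intervals of $[0,\infty)$ have total length $S(\rho)$. Since $N_\eta\ge1$ means $\eta\rho\le\Delta$, we obtain
$$h(0)-\inf h\le2\epsilon\,(S(\rho)+2\rho)\le\frac{6\Delta}{\kappa}\le\Delta .$$

Next, we have $|g^{(q-1)}|\le b\rho^{1-q}$ and $|g^{(q)}|\le b\rho^{-q}$. Therefore
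$$|h^{(q)}(t)-h^{(q)}(t')|\le4b\epsilon\rho^{1-q}\min\Big\{1,\frac{|t-t'|}\rho\Big\}=\omega(\rho)\min\Big\{1,\frac{|t-t'|}{\rho}\Big\}\le\omega(|t-t'|).$$
The equality uses $4b\epsilon=\eta=\rho^{q-1}\omega(\rho)$, and the last inequality uses the concavity and monotonicity of $\omega$. Thus $f\in\mathcal F(\omega,\Delta)$.

Finally, $g$ vanishes on $(-\infty,0]$ and near every $t_i$. At each query, all derivatives of $f$ therefore agree with those of the linear function. By induction, the algorithm makes the same queries on $f$. Every queried gradient has norm $2\epsilon$, which is a contradiction. ∎

The proof remains valid if the oracle returns derivatives of all orders. Combining Lemmas 2 and 3 gives the first main result.

**Theorem 1.** *Fix a deterministic derivative-only algorithm, $\epsilon>0$ and $K\ge1$. Run Algorithm 1 with $\eta=\kappa\epsilon$, using the sorted gaps of the given algorithm as radii. This run takes at most $K$ steps. It solves to accuracy $3\kappa\epsilon$ every class with $N_{\kappa\epsilon}\ge1$ that the given algorithm solves to accuracy $\epsilon$ in $K$ steps.*

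The schedule does not depend on the class. The theorem covers, for instance, AdaGrad-Norm with exact gradients [15] and objective-function-free adaptive regularization [8].

Lemma 3 also shows that the bound (1) cannot be improved for the method of [12]. All gaps of that method equal $r=(2\epsilon/\lambda)^{1/(p-1)}$, where $\lambda=c_\lambda K^{(p-2)/2}$. For large $K$, condition (3) forces both $\kappa\epsilon Kr>\Delta$ and $r\le\kappa\epsilon/L$. Solving these two inequalities for $\epsilon$ gives the two terms of (1), up to constants depending on $p$.

### 3.3 Complexity of a family of classes

Associate with each class the open rectangle
$$R_\eta(\omega,\Delta)=\Big(0,\frac\Delta\eta\Big)\times\Big(0,\frac1{\rho_\omega(\eta)}\Big),$$
whose area is $N_\eta(\omega,\Delta)$. For a family $\mathcal C$ of classes, let $A_\eta(\mathcal C)$ be the area of the union of their rectangles. Let $\mathrm{Comp}_\epsilon(\mathcal C)$ be the least $K$ for which a single deterministic derivative-only algorithm solves every member of $\mathcal C$ to accuracy $\epsilon$ in $K$ steps.

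**Theorem 2.** *Suppose that every member of $\mathcal C$ satisfies $N_{\kappa\epsilon}\ge1$. Then*
$$A_{\kappa\epsilon}(\mathcal C)\le\mathrm{Comp}_\epsilon(\mathcal C)\le8A_{\epsilon/3}(\mathcal C).$$
*The upper bound is attained by Algorithm 1.*

*Proof.* For the lower bound, take an algorithm that solves every member in $K$ steps, and let $\eta=\kappa\epsilon$. Put $u_k=\sum_{i<k}r_i$, where $r_0\le\dots\le r_{K'-1}$ are its gaps. The staircase
$$\bigcup_{k<K'}[u_k,u_{k+1}]\times[0,1/r_k]$$
has area $K'\le K$. Let $(u,v)\in R_\eta(\omega,\Delta)$ for some member of $\mathcal C$. Lemma 3 gives $u<S(\rho_\omega(\eta))$, so $u\in[u_k,u_{k+1}]$ for some $k$ with $r_k\le\rho_\omega(\eta)$. Then $v<1/r_k$. Hence the staircase contains every rectangle.

For the upper bound, let $\eta=\epsilon/3$ and assume $A_\eta(\mathcal C)<\infty$. Group the members by the integer $j$ with $2^j\le\rho_\omega(\eta)<2^{j+1}$. For each nonempty group, let $D_j$ be the supremum of its values of $\Delta$, and put $a_j=D_j/(\eta2^j)$. We have $a_j\ge1$ because $N_\eta\ge N_{\kappa\epsilon}\ge1$.

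The union of the rectangles contains the disjoint sets $(0,D_j/\eta)\times(2^{-j-2},2^{-j-1})$, of areas $a_j/4$. Hence $\sum_ja_j\le4A_\eta(\mathcal C)$. Use a schedule with $\lfloor a_j\rfloor+1\le2a_j$ copies of $2^j$ for each nonempty group. Its length is at most $8A_\eta(\mathcal C)$, and it satisfies (3) for every member. Lemma 2 completes the proof. ∎

For Hölder classes with a common exponent, $A_\eta(\mathcal C)$ is proportional to $\eta^{-1/\theta}$, so the two bounds differ by a constant factor. The same is true for arbitrary moduli when $q\ge2$. Indeed, in that case $\rho_\omega(a\eta)\le a\rho_\omega(\eta)$ for $a\ge1$, which gives $A_\eta\le a^2A_{a\eta}$.

We next apply the theorem to algorithms that know neither $L$ nor $\Delta$. Fix $\nu$, and let $T(\epsilon;L,\Delta)$ be the worst-case number of steps that an algorithm takes to reach an $\epsilon$-stationary point on the class $(L,\Delta)$.

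**Theorem 3.** *Let $\psi\colon\mathbb Z\to[1,\infty)$. Let $j$ denote either $\lceil\log_2L\rceil$ throughout or $\lceil\log_2\Delta\rceil$ throughout. The following are equivalent, with constants depending on $q,\nu,\psi$.*

*(a) $\sum_{i\in\mathbb Z}1/\psi(i)<\infty$.*

*(b) Some deterministic derivative-only algorithm satisfies $T(\epsilon;L,\Delta)\le C\psi(j)(1+N_\epsilon)$ for all $\epsilon,L,\Delta$.*

*(c) Some deterministic derivative-only algorithm satisfies $\limsup_{\epsilon\to0}T(\epsilon;L,\Delta)/N_\epsilon\le C\psi(j)$ for all $L,\Delta$.*

*Proof.* Assume (a). Let $\mathcal C_K$ consist of the classes with $1\le N_{\kappa\epsilon}\le K/\psi(j)$. Rectangles with the same $j$ have comparable heights in the first convention and comparable widths in the second. Their union therefore has area $O(K/\psi(j))$. Summing over $j$ and applying Theorem 2 gives a schedule of length $O(K)$ for $\mathcal C_K$.

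Run these schedules for $K=1,2,4,\dots$, each from $x_0$. This proves (b) when $N_{\kappa\epsilon}\ge1$. If $N_{\kappa\epsilon}<1$, enlarge the class by increasing the parameter on which $j$ does not depend, until $N_{\kappa\epsilon}=1$.

Clearly (b) implies (c). Assume (c), and fix a finite set $I\subset\mathbb Z$. For $i\in I$, set the parameter that defines $j$ equal to $2^i$. Choose the other parameter so that $\Delta L^{1/\alpha}=1/\psi(i)$. For small $\epsilon$, all these classes have $N_{\kappa\epsilon}\ge1$, and the algorithm solves all of them in $2C\epsilon^{-1/\theta}$ steps.

Either the heights of the rectangles are proportional to $2^{i/\alpha}$, or their widths are proportional to $2^i$. Their top strips, or their right halves, are then disjoint. Thus the area of the union is at least $c$ times the sum of the areas, where $c=\min\{1-2^{-1/\alpha},1/2\}$. Theorem 2 gives
$$2C\epsilon^{-1/\theta}\ge c\,(\kappa\epsilon)^{-1/\theta}\sum_{i\in I}\frac1{\psi(i)} .$$
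Since $I$ is arbitrary, (a) follows. ∎

For example, the price $(2+|j|)\log_2^{1+a}(2+|j|)$ is achievable for every $a>0$, but not for $a=0$. Since (c) fails for constant $\psi$, no deterministic derivative-only algorithm has complexity $O(N_\epsilon)$ plus logarithmic terms.

**Related work.** Answering every query with the same slope and then inserting bumps into the gaps is the technique of Chewi, Bubeck and Salim [5]. Zhou and Suzuki [18] prove one-dimensional derivative-only bounds under higher-order Hölder smoothness. These results concern prescribed constants; Theorem 2 for a single class is of this type. The new ingredient here is that one list of gaps must serve all classes, and that sorting it produces an algorithm.

Logarithmic upper bounds by grid search are known, also for stochastic gradients [1, 10, 17]. Theorem 3 shows that a multiplicative loss is necessary in our setting and determines it exactly. Bounds of the form $O(N_\epsilon)$ plus logarithmic terms are called *sharp* in [6] and are attained in [6, 9] using function values. By Theorem 3, deterministic methods cannot attain them otherwise. The term "price of adaptivity" is used by Carmon and Hinder [3] for stochastic convex problems. A related logarithmic loss occurs for universal restart strategies [11].

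## 4 A method that needs no exponent

This section constructs a method that takes only a budget as input and serves every modulus.

### 4.1 The limit of power regularization

**Proposition 1.** *Fix $p>q$. For each $K$, fix positive numbers $\lambda_0,\dots,\lambda_{K-1}$, and let $s_k$ minimize $m_{x_k}(s)+\frac{\lambda_k}p\|s\|^p$. There are at most countably many $\nu\in(0,1]$ for which the worst-case value of $\min_{k\le K}\|\nabla f(x_k)\|$ on the Hölder class with $L=\Delta=1$ is $O(K^{-\theta})$.*

*Proof.* Take such a $\nu$, and let $\epsilon=C_\nu K^{-\theta}$ bound the worst-case value for large $K$. Then $N_{\kappa\epsilon}=2c_\nu K$ for some $c_\nu>0$, and $\rho=(\kappa\epsilon)^{1/\alpha}=\Theta(K^{\theta-1})$.

The gaps of the method are the numbers $(2\epsilon/\lambda_k)^{1/(p-1)}$. For large $K$, Lemma 3 gives $S(\rho)>2c_\nu K\rho$. Gaps shorter than $c_\nu\rho$ contribute at most $c_\nu K\rho$, so at least $c_\nu K$ gaps lie in $[c_\nu\rho,\rho]$. For the corresponding indices,
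$$\lambda_k=\Theta(\epsilon\rho^{1-p})=\Theta\big(K^{p(1-\theta)-1}\big).\tag{4}$$
Distinct values of $\nu$ give distinct exponents in (4), and hence disjoint sets of indices for large $K$. Thus $\sum c_\nu\le1$ over every finite set of such $\nu$. The set of all such $\nu$ is therefore countable. ∎

For $\nu=1$ and $q=1,2$, formula (4) is the schedule of [12]. Its exponent is independent of $\theta$ precisely when $p=0$. At this value, the step length $(\|\nabla f\|/\lambda)^{1/(p-1)}$ formally becomes $\lambda/\|\nabla f\|$. This suggests scheduling the *decrease* of the model in place of the radius.

### 4.2 Algorithm

> **Algorithm 2** (increasing model decreases).
> Input: integers $n_j\ge0$, $j\in\mathbb Z$, with finite sum $K'$.
> Form the list $\delta_0\le\dots\le\delta_{K'-1}$ containing $n_j$ copies of $2^j/n_j$ for each $j$ with $n_j\ge1$.
> For $k=0,\dots,K'-1$:
> 1. Set $\gamma_k=\min_{i\le k}\|\nabla f(x_i)\|$, and stop if $\gamma_k=0$.
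> 2. Compute a $(\gamma_k/3,\ 12\delta_k/\gamma_k)$-step $s_k$ at $x_k$, and set $x_{k+1}=x_k+s_k$.

Every step is accepted. We write $\gamma_{K'}$ for the smallest gradient norm over the whole run.

### 4.3 Complexity analysis

Let $\epsilon_n^\star(\omega,\Delta)$ be the unique $\eta$ with $N_\eta(\omega,\Delta)=n$. By Theorem 2, this is the best accuracy of a tuned deterministic derivative-only method, up to constant factors in the accuracy and in $n$. For a Hölder class it equals $L^{1-\theta}(\Delta/n)^\theta$.

**Theorem 4.** *For every modulus $\omega$, every $j$ with $n_j\ge1$, and every $f\in\mathcal F(\omega,2^j)$, Algorithm 2 satisfies*
$$\gamma_{K'}\le\max\big\{12\,\epsilon^\star_{n_j}(\omega,2^j),\ 2^{-n_j/2}\|\nabla f(x_0)\|\big\}.$$
*For $q=1$, the second term can be omitted.*

*Proof.* Put $\eta=\epsilon_{n_j}^\star(\omega,2^j)$, $\rho=\rho_\omega(\eta)$ and $\delta=2^j/n_j$, so that $\delta=\eta\rho$. Suppose that $\gamma_{K'}>12\eta$.

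The steps with $\delta_k\le\delta$ form an initial segment of the run. Each has radius $r_k=12\delta_k/\gamma_k\le\rho$, so $E_\omega(r_k)\le\eta\le\gamma_k/6$. Lemma 1 therefore applies, and $f$ does not increase on this segment.

At least $n_j$ steps have $\delta_k=\delta$. Each full step among them decreases $f$ by at least $\gamma_kr_k/6=2\delta$. Since the total decrease is at most $2^j=n_j\delta$, at most $n_j/2$ of them are full. Hence at least $n_j/2$ are short, and each short step gives $\gamma_{k+1}\le\gamma_k/2$. This proves the bound.

For $q=1$, we have $\|\nabla m_{x_k}(s)\|=\|\nabla f(x_k)\|\ge\gamma_k$. Short steps are then impossible, which contradicts $\gamma_{K'}>12\eta$. ∎

Given a budget $K$, take $n_j=\lfloor K/\psi(j)\rfloor$ with $\sum_j1/\psi(j)\le1$. One valid choice is $\psi(j)=3(1+|j|)^2$. For $j=\lceil\log_2\Delta\rceil$ and $K\ge\psi(j)$, Theorem 4 gives
$$\gamma_{K'}\le\max\Big\{48\,L^{1-\theta}\Big(\frac{\psi(j)\Delta}K\Big)^{\theta},\ 2^{-K/(4\psi(j))}\|\nabla f(x_0)\|\Big\}$$
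for all $\nu$ and $L$ at once. In the Lipschitz case, the leading term is
$$O\Big((1+|\log\Delta|)\sqrt{\frac{\Delta L}K}\Big)\ \ \text{for }q=1,\qquad O\Big((1+|\log\Delta|)^{4/3}\,\frac{\Delta^{2/3}L^{1/3}}{K^{2/3}}\Big)\ \ \text{for }q=2 .$$
The dependence on $L$ is optimal without tuning, in contrast with (1). By Theorem 3, the summability condition on $\psi$ cannot be relaxed.

**Related work.** Universal regularization methods for Hölder derivatives [4, 7] use acceptance tests based on function values. Gradient steps of length inversely proportional to the gradient norm go back to Polyak [13], and Renegar and Grimmer [14] use them with a geometric family of target decreases for convex problems. Algorithm 2 combines this scaling with an increasing schedule along one trajectory, for nonconvex models of any order.

## 5 Randomized methods

This section shows that randomization makes the price additive, and determines its size.

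### 5.1 Algorithm and assumptions

Throughout this section, $\nu=1$ and $\theta=q/(q+1)$, and constants depend only on $q$. For an integer $J\ge1$ and $n\ge1$, let $\mathcal C(J,n)$ be the family of classes with
$$2^{-J}\le L\le2^J,\qquad N_\epsilon(L,\Delta)=n .$$
Its union of rectangles has area $A_\epsilon=n(1+\frac{2J}q\ln2)$. For $n\ge\kappa^2$, Theorem 2 therefore gives deterministic complexity $\Theta(Jn)$.

With function values, $O(n+J)$ steps suffice. Put $\eta=\epsilon/3$ and start from $r=(2^J\eta)^{1/q}$. Accept a $(2\eta,r)$-step if it is full and decreases $f$ by at least $\eta r$, and otherwise halve $r$. By Lemma 1, until an $\epsilon$-stationary point is found, rejections occur only while $r>\rho_\omega(\eta)$. There are thus $O(J)$ rejections and $O(n)$ acceptances.

We replace this test by occasional checks of the model at random points. From now on, put $\eta=\epsilon/4$ and $\rho=(\eta/L)^{1/q}$. Let $M$ be the power of two with $16n\le M<32n$. Every class in $\mathcal C(J,n)$ satisfies
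$$\Delta\le M\eta\rho.\tag{5}$$
The whole algorithm stops as soon as it queries an $\epsilon$-stationary point.

> **Check$(k,r,B)$.**
> 1. Set $y_0=x_0$. For $i=0,\dots,k-1$, compute a $(3\eta,r)$-step $s_i$ at $y_i$ and query $y_{i+1}=y_i+s_i$. If $s_i$ is short, return an *alarm*.
> 2. Draw $B$ independent pairs $(i,t)$ uniformly from $\{0,\dots,k-1\}\times[0,1]$, and query the points $y_i+ts_i$. Return an *alarm* if $\|\nabla f(y_i+ts_i)-\nabla m_{y_i}(ts_i)\|>\eta$ for some pair.

In the next algorithm, $c_0$ is the constant of Lemma 5 below.

> **Algorithm 3** (randomized search for the radius).
> Input: $\epsilon,J,n$.
> 1. For $i=0,\dots,\lceil2J/q\rceil$, set $r=2^iM(2^{-J}\eta)^{1/q}$ and run Check$(1,r,\lceil3M^\theta/c_0\rceil)$. At the first alarm, keep the current $r$ and go to Step 2. If there is no alarm, stop.
> 2. For $k=1,2,4,\dots,2M$, run Check$(k,r,\lceil3M^\theta\ln M/c_0\rceil)$, and halve $r$ if it returns an alarm.

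### 5.2 Complexity analysis

We first show that a large model error cannot be confined to a small set.

**Lemma 4.** *Let $\phi\in C^{q-1}[0,r]$ have an $L$-Lipschitz $(q-1)$th derivative, and suppose that $|\phi(u)|\le Lu^q$ for all $u$. Let $w$ be the measure of $\{u:|\phi(u)|>\eta\}$. Then $\max|\phi|\le C(\eta+Lw^q)$.*

*Proof.* If $w=0$, then $|\phi|\le\eta$ by continuity. If $r\le4qw$, then $|\phi|\le L(4qw)^q$.

Otherwise, fix $u$ and an interval $I\subset[0,r]$ of length $4qw$ containing $u$. Split $I$ into $2q$ intervals of length $2w$. Each contains a point at which $|\phi|\le\eta$. Choosing such a point in every other interval gives $q$ nodes at mutual distance at least $2w$.

Let $P$ be the Taylor polynomial of $\phi$ of degree $q-1$ at $u$. At each node, $|P|\le\eta+L(4qw)^q$. The Lagrange basis polynomials for these nodes are bounded by $(2q)^{q-1}$ on $I$. Hence
$$|\phi(u)|=|P(u)|\le q(2q)^{q-1}\big(\eta+L(4qw)^q\big).\qquad∎$$

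**Lemma 5.** *There is $c_0>0$ such that, under (5), Check$(k,r,B)$ has the following properties.*

*(a) If $r\le\rho$, it returns no alarm.*

*(b) If $r\le\rho$ and $kr\ge M\rho$, it finds an $\epsilon$-stationary point.*

*(c) If $M\rho\le kr\le2M\rho$, it finds an $\epsilon$-stationary point or returns an alarm with probability at least $1-\exp(-c_0BM^{-\theta})$.*

*Proof.* Let $r\le\rho$. By (2), every model gradient error is at most $\eta$. A short step then ends at a point with gradient norm at most $4\eta=\epsilon$, which stops the algorithm. This proves (a). Each full step decreases $f$ by at least $2\eta r$. If $kr\ge M\rho$, then (5) shows that the $k$ steps cannot all be full. This proves (b).

For (c), we may assume that all steps are full. Put $\ell=kr$ and $e_i=s_i/r$, and define
$$\phi_i(u)=\langle\nabla f(y_i+ue_i)-\nabla m_{y_i}(ue_i),\,e_i\rangle,\qquad0\le u\le r .$$
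Each $\phi_i$ satisfies the assumptions of Lemma 4. Let $w_i$ be the corresponding measure, and put $W=\sum_iw_i$. Since $\Delta\le\eta\ell$ by (5),
$$\sum_i\int_0^r\phi_i=f(y_k)-f(y_0)-\sum_im_{y_i}(s_i)\ge-\Delta+3\eta\ell\ge2\eta\ell .$$
On the other hand, Lemma 4 gives
$$\sum_i\int_0^r\phi_i\le\eta\ell+C\sum_iw_i(\eta+Lw_i^q)\le\eta\ell+C(\eta W+LW^{q+1}).$$
Put $\pi=W/\ell$. Using $L=\eta\rho^{-q}$ and $\ell\le2M\rho$, we obtain
$$1\le C\big(\pi+(2M)^q\pi^{q+1}\big).$$
Thus $\pi\ge c_0M^{-\theta}$ for a suitable $c_0$. Each sampled pair causes an alarm with probability at least $\pi$, which proves (c). ∎

**Theorem 5.** *On every function in every class of $\mathcal C(J,n)$, Algorithm 3 finds an $\epsilon$-stationary point with probability at least $3/4$. It makes $O(n+Jn^\theta)$ queries on any input function.*

*Moreover, there is a randomized derivative-only algorithm with input $\epsilon$ alone whose expected number of queries on every class $(L,\Delta)$ is*
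$$O\big(1+\Delta L^{1/q}\epsilon^{-(q+1)/q}+|\log L|^{q+1}\big).\tag{6}$$

*Proof.* Step 1 makes $O(JM^\theta)$ queries. Step 2 makes $O(M+M^\theta\log^2M)=O(M)$ queries.

One of the radii in Step 1 lies in $[M\rho,2M\rho)$. By Lemma 5(a) and (c), with probability at least $1-e^{-3}$, Step 1 either finds an $\epsilon$-stationary point or returns a radius with $\rho<r\le2M\rho$.

We claim that, at the start of stage $k$ of Step 2,
$$\rho/2<r\le2M\rho/k,\tag{7}$$
unless an $\epsilon$-stationary point has been found or an unlikely event has occurred. The left inequality is preserved by Lemma 5(a). If $kr<M\rho$, the right inequality already holds for the next stage. Otherwise, Lemma 5(c) applies. Except with conditional probability $M^{-3}$, the stage then finds an $\epsilon$-stationary point or halves $r$, and halving restores (7).

At $k=2M$, inequality (7) gives $r\le\rho$ and $kr>M\rho$, so Lemma 5(b) applies. There are $\log_2(4M)\le M$ stages. The total failure probability is at most $e^{-3}+M^{-2}<1/4$.

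For (6), run Algorithm 3 independently with $n=2^t$ and $J=\lceil n^{1/(q+1)}\rceil$ for $t=0,1,\dots$. Run $t$ costs $O(2^t)$ queries. Once $2^t\ge\max\{N_\epsilon,|\log_2L|^{q+1}\}$, the function belongs to a class of $\mathcal C(J,n)$, after enlarging $\Delta$. From then on, each run succeeds with probability at least $3/4$. The expected cost is bounded by a geometric series with ratio $1/2$, which gives (6). ∎

### 5.3 Lower bound

**Theorem 6.** *There are $c,n_0>0$ such that the following holds in every dimension for $n\ge n_0$. Suppose that a randomized derivative-only algorithm finds an $\epsilon$-stationary point within $K$ steps with probability at least $1/2$, on every function in every class of $\mathcal C(J,n)$. Then $K\ge cJn^\theta$.*

*Proof.* Draw $j$ uniformly from $\{1,\dots,J\}$. Set $L=2^j$, choose $\Delta$ so that $N_\epsilon=n$, and put $\ell_j=\Delta/(4\epsilon)$. Then $\ell_j$ is proportional to $2^{-j/q}$. For $i\ge0$, define
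$$I_i=[2^i\ell_j,\,2^{i+1}\ell_j],\qquad w_i=\Big(\frac{b\,2^i\Delta}L\Big)^{1/(q+1)} .$$
Since $n^\theta=\Delta^\theta L^{1/(q+1)}/\epsilon$, we have
$$\frac{w_i}{|I_i|}=4b^{1/(q+1)}(2^in)^{-\theta}.\tag{8}$$
Choose $n_0$ so that this ratio is at most $1/2$. Place an interval $[a_i,a_i+w_i]$, called a *wall*, uniformly at random inside each $I_i$. Define $f(x)=h(x^{(1)})$ by $h(0)=0$ and
$$h'(t)=-2\epsilon+\sum_{i\ge0}\frac{2^i\Delta}{w_i}\,\beta\Big(\frac{t-a_i}{w_i}\Big).$$

The choice of $w_i$ gives $|h^{(q+1)}|\le L$. For $t\le\ell_j$, we have $h(t)\ge-\Delta/2$. For $t\in I_i$, the walls $0,\dots,i-1$ have been crossed, so
$$h(t)\ge-2\epsilon\cdot2^{i+1}\ell_j+(2^i-1)\Delta=-\Delta .$$
Thus $f$ belongs to the class $(L,\Delta)$.

Fix $t\in\mathbb R$ and condition on $j$. If $t<\ell_j$, then $t$ lies in no wall. If $t\in I_i$, then $t$ lies in a wall with probability at most $2w_i/|I_i|$. By (8) and $2^i\ge t/(2\ell_j)$, this is at most $Cn^{-\theta}(\ell_j/t)^\theta$. The sum of $(\ell_j/t)^\theta$ over all $j$ with $\ell_j\le t$ is a geometric sum bounded by a constant. Averaging over $j$ gives
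$$\Pr(t\text{ lies in a wall})\le\frac C{Jn^\theta}.$$

Now fix the random seed, and consider the queries $x_1,\dots,x_K$ made on the linear function $-2\epsilon x^{(1)}$. If none of their first coordinates lies in a wall, the algorithm makes the same queries on $f$ and fails. By a union bound, its success probability, averaged over $f$ and the seed, is at most $CK/(Jn^\theta)$. This must be at least $1/2$. ∎

Carmon, Duchi, Hinder and Sidford [2] prove the following bound. For each $L$, $\Delta$ and $\epsilon$, in sufficiently high dimension, every randomized algorithm needs $\Omega(\Delta L^{1/q}\epsilon^{-(q+1)/q})$ queries to succeed with probability $1/2$, even if it sees function values. Together with Theorems 5 and 6, this shows that the randomized complexity of $\mathcal C(J,n)$ in high dimension is $\Theta(n+Jn^\theta)$ for large $n$.

The exponent $q+1$ in (6) is also optimal. Suppose that an algorithm has expected complexity at most $C(N_\epsilon+G(J))$ whenever $|\log_2L|\le J$. Markov's inequality and Theorem 6 give
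$$2C(n+G(J))\ge cJn^\theta\qquad\text{for all }n\ge n_0 .$$
For large $J$, choosing $n=(cJ/(4C))^{q+1}$ yields $G(J)\ge n=\Omega(J^{q+1})$.

**Related work.** For known constants, $n^\theta$ is the randomized derivative-only complexity in one dimension; see [5] for $q=1$ and [18] for higher orders. Hiding a wall at a random position, and finding it by uniform sampling, are ideas from [5]. A periodic arrangement of walls, as used there, would let a single distant query test all scales at once. Our walls become relatively thinner with distance, which produces the factor $J$. Sampling a gradient on a segment as a substitute for a function difference is also used in nonsmooth optimization [16].

## 6 Conclusion

Once function values are discarded, a deterministic method loses only constant factors by fixing its schedule in advance. Discarding function values does have a cost: the complexity of a family of classes is the area of the union of their rectangles. Increasing schedules attain this area, and scheduling the model decrease removes the need to know the smoothness exponent. Randomization reduces the cost to an additive term of order $|\log L|^{q+1}$.

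Our results concern exact derivatives, the smallest queried gradient norm, and smoothness of the same order as the oracle. It remains open whether a similar area formula holds for accelerated first-order methods under a Lipschitz Hessian, or for constrained problems.
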